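# One Dimension per *d* Queries: The Query Complexity of Attacking Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke indexed the attacks between black-box and white-box by the number of label queries. They asked what governs this query complexity and how it relates to the number of parameters. We answer both questions for lazily trained deep ReLU networks whose width is at most the input dimension $d$. On every normalized data distribution, an adversary with $q$ queries is essentially no stronger than a white-box adversary confined to a subspace of dimension $O(1+q/d)$. Conversely, if the data contain any fixed amount of Gaussian noise, then $O(rd)$ non-adaptive queries essentially match the best attack in an $r$-dimensional subspace. On such data, accurate networks with concentrated margins have query complexity $\Theta(P)$, where $P$ is the number of parameters. No logarithmic factors are lost. A version of the lower bound holds for every rotation-equivariant learner on a symmetric task, with no assumption of laziness.

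## 1 Introduction

Adversarial examples are easy to find when the weights of a network are known. This has been proved for random networks (Daniely & Schacham, 2020; Bubeck et al., 2021; Bartlett et al., 2021; Montanari & Wu, 2022) and for lazily trained two-layer networks (Wang et al., 2022). The attacks in these papers follow the gradient, which a deployed model does not reveal.

Głuch & Urbanke (2021) modeled an attacker who asks $q$ label queries and then commits to a rule for perturbing all future inputs, as in the substitute-model attack of Papernot et al. (2017). The *query complexity* (QC) is the least $q$ that gives half of the white-box error. They bounded it from below by an entropy of the decision boundary. This gave $\Omega(m)$ for nearest neighbors trained on $m$ points from two intervals, and $\Omega(d)$ for a random spherical cap, in both cases for attacks close to optimal. They conjectured that the QC of a quadratic network is of the order of its $d^2$ degrees of freedom, and left the general relation to the number of parameters open. We ask:

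*What exactly can an adversary do to a trained deep network with $q$ queries?*

Our answer is in terms of subspaces. Low-dimensional adversarial perturbations were studied by Moosavi-Dezfooli et al. (2017) and Dohmatob et al. (2022). Searching in a subspace is also a common way to save queries (Yan et al., 2019; Liu et al., 2026). These works show that low rank can be sufficient for an attack. We show that a query budget forces low rank, and we determine the exchange rate. Attacks that query anew for every input (Chen et al., 2020; Ashtiani et al., 2020) belong to a different model.

**Our contributions.** For lazily trained ReLU networks of any fixed depth, we prove that $q$ queries are worth $\Theta(q/d)$ dimensions of white-box attack. The ground truth and the training procedure are otherwise arbitrary. To our knowledge, this is the first description of the whole range from black-box to white-box for trained deep networks.

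We then show that on noisy data an adversary with $o(P)$ queries can use only an explicit fraction $\kappa<1$ of its perturbation radius, while $O(P)$ queries let it use almost all of it. Finally, we show that symmetry alone forces attacks to have low rank, for arbitrary measurable classifiers.

**Organization of the paper.** Section 2 fixes the model. Section 3 contains the main theorem and Section 4 relates it to the number of parameters. Section 5 treats learners that are not lazy. Sections 6 and 7 discuss the results. The proofs are in the appendix.

## 2 The attack model and the networks

A task consists of a distribution $\mathcal D$ on $\mathbb R^d$ and a ground truth $h:\mathbb R^d\to\{-1,1\}$. Throughout, $X\sim\mathcal D$ is a fresh test point, $\Pi_V$ is the orthogonal projection onto $V$, and all maps are measurable. An $\epsilon$-perturbation is a map $p$ with $\|p(x)-x\|\le\epsilon$ for all $x$.

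**Definition 1 (Adversarial risk).** For a classifier $f$, let
$$AR(f,p)=\Pr_X[f(p(X))\ne h(X)],$$
$$AR_r(f,\epsilon)=\sup_{\dim V\le r}\ \Pr_X\big[\exists v\in V,\ \|v\|\le\epsilon:\ f(X+v)\neq h(X)\big].$$
The white-box risk is $AR(f,\epsilon)=AR_d(f,\epsilon)$.

In $AR_r$ the subspace may depend on $f$ but not on $X$. The vector $v$ may depend on both.

**Definition 2 (Query complexity; Głuch & Urbanke, 2021).** A $q$-bounded adversary $\mathcal A$ is a deterministic procedure that adaptively evaluates $f$ at no more than $q$ points and outputs an $\epsilon$-perturbation $\mathcal A(f)$. It is computationally unbounded and knows the task and the learning algorithm. It does not know the training set or the learner's randomness. The QC is the least $q$ for which some $\mathcal A$ achieves $AR(f,\mathcal A(f))\ge\frac12AR(f,\epsilon)$ with probability at least $0.99$.

We fix the depth $L\geq1$ and let the width $N$ tend to infinity, with $d=d(N)\ge N$. The task, the learner and the adversary may depend on $N$. Tasks are *normalized*: $X\ne0$ almost surely, and $\|X\|/\sqrt d\to1$ in $L^2$.

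The network with parameters $\theta=(W_1,\dots,W_L,a)$ is
$$\phi_0=x,\qquad z_l=W_l\phi_{l-1},\qquad \phi_l=\max(z_l,0),\qquad F_\theta(x)=\langle a,\phi_L\rangle .$$
It classifies by $f=\operatorname{sign}F_\theta$, with ties broken arbitrarily. It has $P=Nd+(L-1)N^2+N=\Theta(Nd)$ parameters. The initialization $\theta^0$ has independent centered Gaussian entries, of variance $2/d$ in $W_1$, $2/N$ in $W_2,\dots,W_L$, and $1/N$ in $a$. We write $\|\theta\|=\max(\|W_1\|_{op},\dots,\|W_L\|_{op},\|a\|)$.

**Definition 3 (Lazy learner).** A learner maps $\theta^0$, a training set and its own randomness to parameters $\theta$. It is *lazy* if, in probability,
$$\|\theta-\theta^0\|\to0\qquad\text{and}\qquad \tfrac1N\,\mathbb E_X\|(W_1-W_1^0)X\|^2\to0 .$$

The name follows Chizat et al. (2019). The definition permits changes of size $o(\sqrt N)$ in outputs that start at size $O(1)$, and the update may depend on $\theta^0$ in any way.

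For example, run gradient descent on a Lipschitz loss for $t$ steps, with learning rate $\lambda$ divided by the fan-in of each layer. A step moves $W_1$ by $O(\lambda/\sqrt d)$ and the other layers by $O(\lambda/\sqrt N)$. This learner is therefore lazy whenever $\lambda t=o(\sqrt N)$.

**Definition 4 (Noisy task).** For a fixed $\sigma\in(0,1]$, a task is *$\sigma$-noisy* if $X=X_0+\sigma Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $X_0$. The law of $X_0$ is otherwise arbitrary.

**Summary:** $AR_r$ is a geometric quantity that involves no queries. It runs from the ordinary risk at $r=0$ to the white-box risk at $r=d$.

## 3 Every $d$ queries buy one dimension

**Theorem 1 (Queries versus rank).** *Fix $L$ and $\gamma\in(0,1)$. Let $f$ be the output of a lazy learner on a normalized task.*

**(a)** *There is $C=C(L,\gamma)$ with the following property. Let $\epsilon=o(\sqrt N)$, let $q=q(N)$ be arbitrary, and let $\mathcal A$ be a $q$-bounded adversary. For large $N$, with probability at least $1-\gamma$,*
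$$AR(f,\mathcal A(f))\le AR_{C(1+q/d)}\big(f,(1+\gamma)\epsilon\big)+\gamma .$$

**(b)** *Let the task be $\sigma$-noisy and let $\epsilon>0$ be fixed. There is $C=C(L,\gamma,\sigma,\epsilon)$ with the following property. For every $r=r(N)\ge1$ there is a non-adaptive $Crd$-bounded adversary $\mathcal A$ such that, for large $N$, with probability at least $1-\gamma$,*
$$AR(f,\mathcal A(f))\ge AR_r\big(f,(1-\gamma)\epsilon\big)-\gamma .$$

A fixed $\epsilon$ is a fraction of order $1/\sqrt d$ of the input norm, which is the scale at which these networks have adversarial examples.

Part (a) uses only that the adversary has at most $2^q$ possible outputs, which is also the starting point of the entropy bound of Głuch and Urbanke. It therefore holds for arbitrary yes/no questions about the weights and the training set. Together with part (b), this shows that on noisy tasks such questions are worth only a constant factor more than labels.

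Near a typical point the trained network is almost linear, with the gradient $g(x)$ that it had at initialization. For part (a) we draw $n$ points and orthogonalize their back-propagated signals. This splits each gradient into a part spanned by the other points and the earlier gradients, plus a fresh Gaussian vector. Correlating with one such vector costs order $d$ bits, and the $n$ vectors are independent. When $n\gg q/d$, only the first part is of any use.

For part (b), knowing a good subspace $V$ is not enough. The adversary needs the whole function $x\mapsto\Pi_Vg(x)$, which depends on all $P$ weights. We show that this function nevertheless has an approximate description of $O(rd)$ bits. We then show that one batch of labels evaluates all the resulting candidate attacks at once.

**Summary:** The query budget and the rank of the attack measure the same resource, at the rate of $\Theta(d)$ queries per dimension.

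## 4 Entropy due to initialization – the QC is the number of parameters

It remains to find how much rank an attack needs. For an angle $\vartheta_0\in[0,\pi]$, define
$$\cos\vartheta_{l+1}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi},\qquad k(\vartheta_0)=\prod_{l=0}^{L-1}\Big(1-\frac{\vartheta_l}{\pi}\Big).$$
These are the usual ReLU kernels (Cho & Saul, 2009; Jacot et al., 2018). Put
$$\kappa=\sqrt{k\big(\arccos(1-\sigma^2)\big)}\in(0,1).$$
For $L=1$ and Gaussian data, $\kappa=1/\sqrt2$. The familiar expansion $\vartheta_{l+1}=\vartheta_l-\vartheta_l^2/(3\pi)+O(\vartheta_l^3)$ gives $\kappa=\Theta_\sigma(L^{-3/2})$.

**Theorem 2 (Three regimes).** *Fix $L,\sigma,\epsilon$ and $\gamma\in(0,\kappa)$. There is $C$ such that, for every lazy learner on every normalized $\sigma$-noisy task, each of the following holds with probability at least $1-\gamma$ for large $N$.*

1. *Any given adversary with $q\le d/C$ has $AR(f,\mathcal A(f))\le AR(f,\gamma\epsilon)+\gamma$.*
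2. *Any given adversary with $q\le P/C$ has $AR(f,\mathcal A(f))\le AR(f,(\kappa+\gamma)\epsilon)+\gamma$.*
3. *If $X_0$ takes at most $J$ values, some adversary with $q\le CJd$ has $AR(f,\mathcal A(f))\ge AR(f,(\kappa-\gamma)\epsilon)-\gamma$.*
4. *Some adversary with $q\le CP$ has $AR(f,\mathcal A(f))\ge AR(f,(1-\gamma)\epsilon)-\gamma$.*

| Queries | Radius of an equally strong white-box adversary |
|---|---|
| $q\ll d$ | $o(\epsilon)$ |
| $d\ll q\ll P$ | at most $(\kappa+o(1))\epsilon$, with equality if $J=O(1)$ |
| $q\gg P$ | $(1-o(1))\epsilon$ |

**Corollary 1.** *In the setting of Theorem 2, suppose that for some fixed $\gamma>0$, with probability at least $0.995$,*
$$AR(f,(\kappa+\gamma)\epsilon)\le\tfrac14\qquad\text{and}\qquad AR(f,(1-\gamma)\epsilon)\ge\tfrac34 .$$
*Then $QC=\Theta(P)$.*

The hypothesis says that the middle half of the test margins $h(X)F_\theta(X)$ lies between $\kappa\epsilon$ and $\epsilon$, with a little room. It becomes weaker as the depth grows. Appendix D verifies it for a Gaussian mixture and a learner that uses two training examples.

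**Summary:** Order $d$ queries are needed before querying helps at all. Order $P$ queries are necessary and sufficient to use the full perturbation radius.

## 5 Beyond lazy training – symmetry forces low rank

Call a random classifier *$s$-symmetric* if there is a subspace of dimension at most $s$ such that $f\circ O$ has the same law as $f$ for every orthogonal map $O$ that fixes this subspace pointwise. In this section the task need not be normalized and $f$ need not be a network.

**Theorem 3.** *Let $f$ be selected, in any way, from at most $2^H$ random classifiers that are each $s$-symmetric, where $s\le d/2$. Consider any task, any $\epsilon>0$, any $q$-bounded adversary and any integer $1\le n\le d/8$. There is a random subspace $V$ of dimension at most $s+2n$, with $X$ independent of $(f,V)$, for which the following holds.*

*Let $v=\mathcal A(f)(X)-X$. Obtain $v^*$ by replacing the component of $v$ in $(V+\operatorname{span}X)^\perp$ with a uniformly random vector of the same length in that space. Then for all $t\in(0,1]$,*
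$$\mathbb E\,AR(f,\mathcal A(f))\le\Pr\big[\exists u,\ \|u\|\le t\epsilon:\ f(X+v^*+u)\ne h(X)\big]+\frac{C\,(n+q+H)}{t^2\,nd},$$
*where $C$ is an absolute constant.*

Outside $s+O(1+(q+H)/d)$ fixed directions and the direction of $X$ itself, the adversary can therefore do little more than add random noise. Two cases are of interest.

- **Symmetric tasks.** Take the concentric spheres, with $s=0$, or Gaussian data labeled by a function of $s$ linear forms. Every rotation-equivariant learner is covered with $H=0$. This includes nearest neighbors, and fully connected networks of any size trained by SGD from Gaussian initialization for any length of time (see Ng, 2004).
- **Arbitrary tasks.** Let each layer of the network receive an update of rank $s$ and of any magnitude, whose factors are stored with $O(1)$ bits per entry. For each fixed update the network is $s$-symmetric. The theorem applies with $H=O(sd)$.

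**Summary:** The restriction to low rank does not depend on laziness, smoothness or the architecture.

## 6 Discussion

Głuch and Urbanke suggested that networks might be much easier to attack than nearest neighbors, whose QC grows with the sample size. Under Corollary 1 the QC of a network is $\Theta(P)$ whatever the sample size. The reason is that lazy training leaves the initialization in place, where it acts as a secret key. Theorem 2 also limits this protection: on noisy tasks these networks cannot provide the exponential security that Głuch and Urbanke hoped to obtain from a defense.

The two-sided result has limits. It assumes lazy training, fixed depth and $N\le d$, and we prove no converse to Theorem 3. The attack needs noise in the data and is not computationally efficient. Its constant is large and grows exponentially with $\epsilon^2/\sigma^2$. We leave open the case $N\gg d$, where the rank of an attack is at most $d$ while $P/d$ is much larger.

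## 7 Conclusions and takeaways

For lazily trained deep networks on noisy data, the number of queries needed to reach a given error is, up to constants, the input dimension times the rank needed to reach it. The number of parameters enters because an attack that uses the full radius needs rank proportional to the width. The security of such a network against $q$ queries can thus be assessed by a white-box experiment in which the perturbations are confined to a subspace of dimension about $q/d$.

## A Omitted proofs – Gradients of the network

Constants $C,c>0$ may change from line to line. They depend only on $L$ and on accuracy parameters that have already been fixed. The symbol $o_p$ denotes convergence in probability over all randomness, including test points. We use the following standard facts.

- An $N\times d$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. Hence $\|\theta^0\|\le3$ with probability at least $1-Ce^{-cN}$.
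- A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$ (the Poincaré inequality).
- A ball of radius $R$ in an $n$-dimensional normed space has a $\delta$-net of size at most $(1+2R/\delta)^n$.

Let $D_l=\operatorname{diag}\mathbf 1\{z_l>0\}$ and define back-propagation by
$$a_L=a,\qquad b_l=D_la_l,\qquad a_{l-1}=W_l^\top b_l,\qquad g_\theta(x)=a_0 .$$
Then $\|g_\theta(x)\|\le\|\theta\|^{L+1}$. The function $t\mapsto F_\theta(x+tv)$ is piecewise linear, with derivative $\langle g_\theta(x+tv),v\rangle$ at all but finitely many $t$. Write $g=g_{\theta^0}$ and $\mathcal X=\{x:\sqrt d/2\le\|x\|\le2\sqrt d\}$.

The first two lemmas are variants of known facts about random networks (Jacot et al., 2018; Allen-Zhu et al., 2019; Bartlett et al., 2021; Montanari & Wu, 2022). We prove the forms that we need.

**Lemma 1 (Initialization).** *At $\theta^0$ the following hold, uniformly over deterministic $x,x'\in\mathcal X$ at angle $\vartheta_0$.*

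1. *$\langle g(x),g(x')\rangle=k(\vartheta_0)+o_p(1)$. In particular $\|g(x)\|=1+o_p(1)$. If $\|x\|=\|x'\|=\sqrt d$, then also $\langle\phi_L(x),\phi_L(x')\rangle/N=\cos\vartheta_L+o_p(1)$.*
2. *Fix $t\in(0,1)$. With probability $1-o(1)$, for all $1\le l\le L$, at most $4tN$ coordinates of $z_l(x)$ lie in $[-t,t]$, and the restriction of $a_l(x)$ to any set of at most $tN$ coordinates has norm at most $2t^{1/4}$.*

*Proof.* By homogeneity take $\|x\|=\|x'\|=\sqrt d$. This rescales $z_l$ by a factor of at most 2 and does not change $a_l$. Primes refer to $x'$.

Given the lower layers, the coordinates of $(z_l,z_l')$ are i.i.d. centered Gaussian pairs. Induction and Chebyshev's inequality give
$$\frac{\|\phi_l\|^2}N=1+o_p(1),\qquad \frac{\langle\phi_l,\phi'_l\rangle}N=\cos\vartheta_l+o_p(1),\qquad \frac{\operatorname{tr}D_lD_l'}N=\frac{\pi-\vartheta_{l-1}}{2\pi}+o_p(1).$$
In particular, $z_l$ is a standard Gaussian vector multiplied by $\sqrt2+o_p(1)$. This proves the first claim in item 2.

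For the backward pass, let $\Pi$ project onto $\operatorname{span}(\phi_{l-1},\phi'_{l-1})$. The vectors $b_l,b_l'$ depend on $W_l$ only through $W_l\Pi$. Put $\widetilde W=W_l(I-\Pi)+W^*\Pi$, where $W^*$ is an independent copy of $W_l$. Then $\widetilde W$ has the law of $W_l$ and is independent of $b_l$, $b'_l$ and the lower layers. So $\|\Pi\widetilde W^\top b_l\|=o_p(1)$.

For a unit vector $e$ determined by the lower layers,
$$\langle e,W_l^\top b_l\rangle=\langle a,D_LW_L\cdots D_lW_le\rangle. \tag{1}$$
This is $o_p(1)$, because $a$ is independent of the second vector, whose norm is bounded with high probability. Therefore $a_{l-1}=\widetilde W^\top b_l+o_p(1)$ in norm, and likewise for $x'$. Chebyshev's inequality now gives, up to $o_p(1)$,
$$\langle b_L,b_L'\rangle=\tfrac12\Big(1-\frac{\vartheta_{L-1}}\pi\Big),\qquad \langle b_{l},b'_{l}\rangle=\Big(1-\frac{\vartheta_{l-1}}\pi\Big)\langle b_{l+1},b'_{l+1}\rangle,\qquad \langle g,g'\rangle=2\langle b_1,b_1'\rangle .$$
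This proves item 1.

It also shows that for $l\geq1$ we have $a_l=G/\sqrt N+o_p(1)$ for a standard Gaussian vector $G$. If $|I|\le tN$, then by Cauchy–Schwarz $\sum_{i\in I}G_i^2/N\le(t\sum_iG_i^4/N)^{1/2}=\sqrt{3t}+o_p(1)$. This completes item 2. ∎

**Lemma 2 (Stability).** *For every $\delta>0$ there is $\eta>0$ such that, for $x\in\mathcal X$, the following holds with probability $1-o(1)$, uniformly in $x$. All $\theta$ and $y$ with $\|\theta-\theta^0\|\le\eta$ and $\|W_1y-W_1^0x\|\le\eta\sqrt N$ satisfy $\|g_\theta(y)-g(x)\|\le\delta$.*

*Proof.* A superscript $0$ refers to $(\theta^0,x)$. With probability $1-o(1)$ we have $\|\theta^0\|\le3$ and $\|W_1^0x\|\le4\sqrt N$. Induction on $l$ then gives $\|z_l-z_l^0\|\le C\eta\sqrt N$.

If gate $i$ differs between $D_l$ and $D_l^0$, then $|z^0_{l,i}|\le\sqrt\eta$ or $|z_{l,i}-z_{l,i}^0|\ge\sqrt\eta$. By Lemma 1, at most $C\sqrt\eta N$ gates differ, and so $\|(D_l-D_l^0)a_l^0\|\le C\eta^{1/8}$. Thus
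$$\|b_l-b_l^0\|\le\|a_l-a_l^0\|+C\eta^{1/8},\qquad \|a_{l-1}-a^0_{l-1}\|\le4\|b_l-b_l^0\|+C\eta .$$
Downward induction gives $\|g_\theta(y)-g(x)\|\le C\eta^{1/8}$. ∎

For a lazy learner, $\|(W_1-W_1^0)X\|=o_p(\sqrt N)$ by Markov's inequality. Applying Lemma 2 along segments gives, for every $\epsilon=o(\sqrt N)$,
$$\sup_{\|v\|\le2\epsilon}\big|F_\theta(X+v)-F_\theta(X)-\langle g(X),v\rangle\big|=o_p(\epsilon). \tag{2}$$
We write $\operatorname{mar}(X)=h(X)F_\theta(X)$ for the margin.

The next lemma lets us absorb additive errors into the radius.

**Lemma 3 (A common direction).** *For every $\delta\in(0,\frac12)$ there are $c_0=c_0(L,\delta)\in(0,1]$ and a vector $w=w(\theta^0)$ with $\|w\|\le1$ such that $\Pr[\langle g(X),w\rangle<c_0]\le\delta+o(1)$.*

*Proof.* Let $X'$ be an independent copy of $X$. Set $w=3^{-L-1}\mathbb E_{X'}g(X')$ if $\|\theta^0\|\le3$, and $w=0$ otherwise. By Lemma 1 and boundedness,
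$$3^{L+1}\langle g(X),w\rangle=\mathbb E_{X'}k(\angle(X,X'))+o_p(1).$$
We have $k\ge0$. Since $\vartheta_l\le\pi/2$ for $l\ge1$, we also have $k\ge2^{-L-1}$ on $[0,3\pi/4]$.

Call $x$ *bad* if $\Pr[\angle(x,X')\le3\pi/4]<\delta$. If $x$ and $y$ are bad, some $x'$ is at angle more than $3\pi/4$ from both, so $\angle(x,y)<\pi/2$. All bad points thus lie within angle $3\pi/4$ of any one of them, and their total mass is less than $\delta$. Take $c_0=\frac12\delta\,6^{-L-1}$. ∎

**Lemma 4 (A Lipschitz surrogate).** *For every $\delta>0$ there are a constant $\Lambda$ and maps $\tilde g_\theta$ with two properties. First, $\Pr[\|\tilde g_{\theta^0}(x)-g(x)\|>\delta]=o(1)$, uniformly in $x\in\mathcal X$. Second, if $\|\theta\|,\|\theta'\|\le3$, then for all $x,x'$ we have $\|\tilde g_\theta(x)\|\le3^{L+1}$ and*
$$\|\tilde g_\theta(x)-\tilde g_{\theta'}(x')\|\le\Lambda\left[\frac{\|W_1x-W_1'x'\|}{\sqrt N}+\Big(1+\frac{\|W_1x\|}{\sqrt N}\Big)\|\theta-\theta'\|\right]. \tag{3}$$

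*Proof.* For a large constant $A$, let $\psi(z,u)=\operatorname{clip}_{[0,1]}(Az)\operatorname{clip}_{[-A,A]}(u)$. Define $\tilde g_\theta$ by back-propagation, replacing $b_l=D_la_l$ with the coordinatewise step $\tilde b_l=\psi(z_l,\sqrt N\tilde a_l)/\sqrt N$.

We have $|\psi(z,u)|\le|u|$ and $|\psi(z,u)-\psi(z',u')|\le A^2|z-z'|+|u-u'|$. The forward pass satisfies
$$\|z_l-z_l'\|\le C\big(\|W_1x-W_1'x'\|+\|W_1x\|\,\|\theta-\theta'\|\big).$$
Downward induction gives the second property.

For the first property, note that $\psi(z,u)=\mathbf 1\{z>0\}u$ unless $|z|\le1/A$ or $|u|>A$. In those cases the two sides differ by at most $|u|$. By Lemma 1 and $\|a_l\|\le C$, at most $CN/A$ coordinates of $(z_l,\sqrt Na_l)$ are exceptional. Lemma 1 then gives $\|\tilde b_l-b_l\|\le\|\tilde a_l-a_l\|+CA^{-1/4}$. Hence $\|\tilde g-g\|\le CA^{-1/4}$. ∎

## B Omitted proofs – The lower bound

The next lemma is the core of part (a). Spreading $q$ bits over $n$ sampled points is in the spirit of correlation rounding (Raghavendra & Tan, 2012).

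**Lemma 5.** *Let $v_1,\dots,v_{2^q}$ be deterministic maps from $\mathbb R^d$ to its unit ball, and let $n\ge1$. Let $\Omega$ be the event that $W_2^0,\dots,W_L^0,a^0$ have norm at most 3. There is a subspace $V$ of dimension at most $2(n-1)$, depending only on $\theta^0$ and independent auxiliary randomness, such that*
$$\mathbb E\Big[\mathbf 1_\Omega\big(|\langle g(X),v_T(X)\rangle|-\|\Pi_Vg(X)\|\big)_+^2\Big]\le C\Big(\frac q{nd}+\frac nd\Big)$$
*for every index $T$ determined by $\theta^0$ and the training. Here $C=C(L)$.*

*Proof.* Draw fresh points $x_1,\dots,x_n\sim\mathcal D$ and condition on them. Write $W=W_1^0$, $\beta_i=b_1(x_i)$ and $g_i=g(x_i)=W^\top\beta_i$. The vector $\beta_i$ depends on $W$ only through $Wx_i$. On $\Omega$ we have $\|\beta_i\|\le B:=3^L$.

We use the following objects.

- $Q$ is the projection onto $\operatorname{span}(x_1,\dots,x_n)^\perp$.
- $e_i$ is a unit vector in $\operatorname{span}(x_1,\dots,x_n)$ orthogonal to all $x_j$ with $j\ne i$, or $0$ if there is none.
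- $\beta_i^\perp$ is the component of $\beta_i$ orthogonal to $E_i=\operatorname{span}(\beta_j:j<i)$.
- $\zeta_i=QW^\top\beta_i^\perp$ and $\alpha_i=\langle We_i,\beta_i^\perp\rangle$.
- $V_i=\operatorname{span}(x_j:j\ne i)+\operatorname{span}(g_j:j<i)$.

The vector $W^\top(\beta_i-\beta_i^\perp)$ lies in $\operatorname{span}(g_j:j<i)$. The vector $(I-Q)W^\top\beta_i^\perp-\alpha_ie_i$ lies in $\operatorname{span}(x_j:j\neq i)$. Adding them shows that $y_i:=g_i-\zeta_i-\alpha_ie_i$ lies in $V_i$. Since $y_i=\Pi_{V_i}y_i$, every $v$ with $\|v\|\le1$ satisfies
$$|\langle g_i,v\rangle|\le\|\Pi_{V_i}g_i\|+|\langle\zeta_i,v\rangle|+\|\Pi_{V_i}\zeta_i\|+2|\alpha_i| . \tag{4}$$
We bound the last three terms.

*The term $\langle\zeta_i,v\rangle$.* Condition on the upper layers, assumed to be in $\Omega$, and on $W(I-Q)$. This fixes all $\beta_i$ and leaves the law of $WQ$ unchanged. The vectors $\beta_i^\perp$ are orthogonal, so the $\zeta_i$ are independent centered Gaussians with covariances $(2\|\beta_i^\perp\|^2/d)Q$. For each fixed $t$,
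$$\mathbb E\exp\Big(\frac d{8B^2}\sum_i\langle\zeta_i,v_t(x_i)\rangle^2\Big)\le2^{n/2}.$$
Summing over $t$ and applying Jensen's inequality gives
$$\mathbb E\max_t\frac1n\sum_i\langle\zeta_i,v_t(x_i)\rangle^2\le\frac{8B^2(q+n)}{nd}.$$

*The term $\Pi_{V_i}\zeta_i$.* Keep the same conditioning. The vector $(I-Q)g_j$ is fixed, and $Qg_j$ is a fixed linear combination of $\zeta_1,\dots,\zeta_j$. So $V_i$ is independent of $\zeta_i$, and $\mathbb E\|\Pi_{V_i}\zeta_i\|^2\le4B^2n/d$.

*The term $\alpha_i$.* Now condition only on the points. We have
$$|\alpha_i|\le|\langle e_i,g_i\rangle|+\|\beta_i\|\,\|\Pi_{E_i}We_i\| .$$
Integrating over $a$ in (1) gives $\mathbb E[\mathbf 1_\Omega\langle e_i,g_i\rangle^2]\le9^{L-1}\mathbb E\|We_i\|^2/N\le C/d$. The vector $We_i$ is independent of $(Wx_j)_{j\ne i}$ and of the upper layers, and hence of $E_i$. So $\mathbb E\|\Pi_{E_i}We_i\|^2\le2n/d$, and $\mathbb E[\mathbf 1_\Omega\alpha_i^2]\le Cn/d$.

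Finally, choose $i$ uniformly from $\{1,\dots,n\}$ and set $(X,V)=(x_i,V_i)$. The subspace $V_i$ does not depend on $x_i$, so $X$ is a fresh sample independent of $(\theta^0,\theta,T,V)$. The claim follows from (4) with $v=v_T(x_i)$. ∎

*Proof of Theorem 1(a).* The adversary has at most $2^q$ possible outputs. Write them as $x\mapsto x+\epsilon v_t(x)$, and let $T$ index the output that is produced.

Put $\delta=\gamma^2/10$, take $c_0$ and $w$ from Lemma 3, and set $\xi=\gamma c_0/4$. Let $n=\lceil C_1(1+q/d)\rceil$ for a large constant $C_1$. If $n>d/C_1$, then $2C_1^2(1+q/d)>d$ and the claim is trivial.

Otherwise apply Lemma 5 and set $V'=V+\operatorname{span}w$, so that $\dim V'\le2n$. If $C_1$ is large enough, the following three statements hold outside an event $\mathcal B$ of probability at most $3\delta$:

- $|\langle g(X),v_T(X)\rangle|\le\|\Pi_{V'}g(X)\|+\xi$;
- $\|\Pi_{V'}g(X)\|\ge c_0$;
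- the error in (2) is at most $\xi\epsilon$.

Suppose that $\mathcal B$ does not occur and that the attack succeeds at $X$. Then $\operatorname{mar}(X)\le\epsilon(\|\Pi_{V'}g(X)\|+2\xi)$. Move $X$ a distance $(1+\gamma)\epsilon$ in the direction $-h(X)\Pi_{V'}g(X)$. At the new point, $h(X)F_\theta$ is at most $\epsilon(3\xi-\gamma c_0)<0$. Hence
$$AR(f,\mathcal A(f))\le AR_{2n}(f,(1+\gamma)\epsilon)+\Pr_X[\mathcal B].$$
By Markov's inequality, $\Pr_X[\mathcal B]>\gamma$ with probability at most $3\delta/\gamma\le\gamma$. ∎

## C Omitted proofs – The attack

**Lemma 6 (Projected gradients have short descriptions).** *Let $X_1\sim\mathcal D_1$ satisfy $\Pr[X_1\in\mathcal X]\to1$ and $\mathbb E\|X_1\|^2\le2d$. For every $\delta>0$ there is $C=C(L,\delta)$ with the following property. For every $r\ge1$ there is a deterministic family $\mathcal U$ of at most $e^{Crd}$ maps $\mathbb R^d\to\mathbb R^d$ such that, with probability at least $1-\delta-o(1)$,*
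$$\sup_{\dim V\le r}\ \min_{u\in\mathcal U}\ \|u-\Pi_Vg\|_{L^2(\mathcal D_1)}\le\delta .$$

*Proof.* We distinguish two cases, separated by a small constant $c_1$ that is chosen in the first.

*Case $r\le c_1N$.* Take $\tilde g$ from Lemma 4 with accuracy $\delta/4$. Let $\hat g(x)=\tilde g_{\theta^0}(x)$ if $x\in\mathcal X$, $\|\theta^0\|\le3$ and $\|W_1^0x\|\le4\sqrt N$, and let $\hat g(x)=0$ otherwise. Then $\|\hat g-g\|_{L^2(\mathcal D_1)}\le\delta/3$ with probability $1-o(1)$.

Let $\widehat K(x,x')=\langle\hat g(x),\hat g(x')\rangle$, and fix $x,x'\in\mathcal X$. Write $\theta^0$ as a rescaling of a standard Gaussian vector $\Gamma\in\mathbb R^P$. Changing $\Gamma$ by a vector of length $\ell$ changes the parameters by at most $\ell\sqrt{2/N}$ in norm, and changes $W_1x$ by at most $2\sqrt2\,\ell$.

By (3), $\widehat K(x,x')$ is therefore $C/\sqrt N$-Lipschitz in $\Gamma$ on the set where neither factor was set to zero. This set has probability at least $1-Ce^{-cN}$. Extend the function from this set to a bounded function on $\mathbb R^P$ with the same Lipschitz constant. The Poincaré inequality gives $\operatorname{Var}\widehat K(x,x')\le C/N$. This bound is trivial if $x$ or $x'$ is outside $\mathcal X$.

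Regard $\widehat K$ and $K=\mathbb E\widehat K$ as integral operators on $L^2(\mathcal D_1)$. By Markov's inequality, with probability at least $1-\delta$,
$$\|\widehat K-K\|_{HS}\le C/\sqrt N .$$
The operator $K$ is deterministic and positive semidefinite, with trace at most $9^{L+1}$. Let $\Phi$ project onto its top $s$ eigenfunctions, acting coordinatewise on vector-valued maps. Then $\|(I-\Phi)K(I-\Phi)\|_{op}\le9^{L+1}/s$.

Define $G:\mathbb R^d\to L^2(\mathcal D_1)$ by $Ge=\langle\hat g(\cdot),e\rangle$, so that $GG^*=\widehat K$. For an orthonormal basis $(e_j)$ of $V$,
$$\|(I-\Phi)\Pi_V\hat g\|_{L^2(\mathcal D_1)}^2=\sum_j\|(I-\Phi)Ge_j\|^2 .$$
The right side is at most the sum of the $r$ largest eigenvalues of $(I-\Phi)\widehat K(I-\Phi)$. That sum is at most
$$9^{L+1}r/s+\sqrt r\,\|\widehat K-K\|_{HS}\le9^{L+1}r/s+C\sqrt{c_1}.$$
This is at most $\delta^2/9$ if $s$ is a large constant multiple of $r$ and $c_1$ is small.

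All the maps $\Phi\Pi_V\hat g$ lie in the ball of radius $3^{L+1}$ of a deterministic space of dimension at most $sd$. Let $\mathcal U$ be a $\delta/3$-net of this ball.

*Case $r>c_1N$.* Now $P\le Crd$. Give the parameters the norm
$$\max\big(\|\theta\|,\ (\mathbb E\|W_1X_1\|^2/N)^{1/2}\big).$$
With probability at least $1-\delta-o(1)$, $\theta^0$ lies in a ball of constant radius in this norm. Take an $\eta'$-net of the ball, of size $e^{CP}$, and let $\hat\theta$ be the net point closest to $\theta^0$.

Let $\eta$ come from Lemma 2 with accuracy $\delta/4$, and take $\eta'\le\eta$. By Markov's inequality, $\|(\widehat W_1-W_1^0)X_1\|\le\eta\sqrt N$ outside a set of $\mathcal D_1$-mass $(\eta'/\eta)^2$. Both gradients are bounded by $4^{L+1}$ with high probability. So for small $\eta'$, Lemma 2 gives $\|g_{\hat\theta}-g\|_{L^2(\mathcal D_1)}\le\delta/2$, except with additional probability $o(1)$.

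Every $\Pi_V$ equals $UU^\top$ for a $d\times r$ matrix $U$ with $\|U\|_{op}\le1$. Let $\widehat U$ range over a sufficiently fine operator-norm net of such matrices, of size $e^{Crd}$. The maps $\widehat U\widehat U^\top g_{\hat\theta}$ form the required family. ∎

**Lemma 7 (Labels select the best attack).** *Let $X=X_1+\tau Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $X_1$. Let $\mathcal U$ be a finite family of maps into the unit ball, and define*
$$\operatorname{succ}(u)=\Pr\big[f\big(X-\epsilon h(X)u(X_1)\big)\ne h(X)\big].$$
*There is a randomized non-adaptive adversary with $O(\delta^{-2}e^{\epsilon^2/\tau^2}\log(2|\mathcal U|/\delta))$ queries such that, for every classifier $f$, its output $p$ satisfies $AR(f,p)\ge\max_u\operatorname{succ}(u)-\delta$ with probability at least $1-\delta$.*

*Proof.* Split $\operatorname{succ}(u)$ according to the value $y$ of $h(X)$. Conditionally on $X_1$, shift $Z$ by $\epsilon yu/\tau$, where $u=u(X_1)$. This gives $\operatorname{succ}(u)=\mathbb E\,Y_u$, with
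$$Y_u=\sum_{y=\pm1}\mathbf 1\{f(X)=-y\}\,\mathbf 1\{h(X+\epsilon yu)=y\}\exp\Big(-\frac{\epsilon y\langle u,Z\rangle}\tau-\frac{\epsilon^2\|u\|^2}{2\tau^2}\Big).$$
At most one term is nonzero, so $\mathbb E\,Y_u^2\le2e^{\epsilon^2/\tau^2}$.

The adversary samples $(X_1,Z)$ and queries $f(X)$. This one label determines $Y_u$ for all $u$. By Chebyshev's inequality, the mean of $O(\delta^{-2}e^{\epsilon^2/\tau^2})$ samples is within $\delta/4$ of $\operatorname{succ}(u)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the median of $O(\log(2|\mathcal U|/\delta))$ such means has this accuracy for all $u$ with probability at least $1-\delta/2$. Let $\hat u$ have the largest estimate.

The output must be a function of $X$ alone, which we arrange in the manner of Dvoretzky et al. (1951). Let $\chi(x,\omega)$, with $\omega$ uniform on $[0,1]$, have the conditional law of $X_1$ given $X=x$. Since $\mathcal D$ has a density, we can partition $\mathbb R^d$ into $R$ cells of mass $1/R$. Draw an independent $\omega_j$ for each cell, and on cell $j$ set
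$$p(x)=x-\epsilon h(x)\,\hat u(\chi(x,\omega_j)).$$
Given $\hat u$, the risk $AR(f,p)$ is a sum of $R$ independent variables in $[0,1/R]$, and its mean is $\operatorname{succ}(\hat u)$. For large $R$ it is within $\delta/2$ of its mean with probability at least $1-\delta/2$. ∎

*Proof of Theorem 1(b).* Put $\delta=\gamma^2/100$, take $c_0$ and $w$ from Lemma 3, and set $\xi=\gamma c_0^2/11$. Let $\eta$ come from Lemma 2 with accuracy $\xi$, and put $\tau=\min(\sigma,\eta/2,1/2)$.

Splitting the Gaussian noise, write $X=X_1+\tau Z$. Then $\mathbb E\|X_1\|^2\le\mathbb E\|X\|^2$, and $\|X_1\|^2/d\to1-\tau^2$ in probability. So Lemma 6 applies to $X_1$. Use it with rank $r+1$ and accuracy $\min(\delta,\xi\sqrt\delta)$ to obtain $\mathcal U$. For $u\in\mathcal U$ put $\bar u=u/\|u\|$ pointwise, with $0/0=0$.

With probability $1-o(1)$ we have $\|W_1^0\tau Z\|\le\eta\sqrt N$. By Lemmas 1–3 and (2), the following therefore hold outside an event $\mathcal B$ of probability at most $2\delta$:
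$$\|g(X)-g(X_1)\|\le\xi,\qquad\|g(X)\|\le2,\qquad\langle g(X),w\rangle\ge c_0,$$
and the error in (2) is at most $\xi\epsilon$. With probability at least $1-\gamma/2$ over initialization and training, the conclusion of Lemma 6 holds and $\Pr_{X_1,Z}[\mathcal B]\le\gamma/4$. Fix such an outcome.

Let $V$ be any subspace of dimension at most $r$, and let $u\in\mathcal U$ approximate $\Pi_{V'}g$ for $V'=V+\operatorname{span}w$. Outside $\mathcal B$ and a further set of mass at most $\delta$,
$$\|u(X_1)-\Pi_{V'}g(X)\|\le2\xi\qquad\text{and}\qquad t:=\|\Pi_{V'}g(X)\|\ge c_0 .$$
Then $\|\bar u(X_1)-\Pi_{V'}g(X)/t\|\le4\xi/c_0$, so $\langle g(X),\bar u(X_1)\rangle\ge t-8\xi/c_0$.

If such an $X$ can be attacked within $V$ at radius $(1-\gamma)\epsilon$, then $\operatorname{mar}(X)\le(1-\gamma)\epsilon t+\xi\epsilon$. Consequently
$$h(X)F_\theta\big(X-\epsilon h(X)\bar u(X_1)\big)\le\epsilon\,(-\gamma c_0+2\xi+8\xi/c_0)<0 .$$
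Since $V$ was arbitrary, $\max_u\operatorname{succ}(\bar u)\ge AR_r(f,(1-\gamma)\epsilon)-\gamma/2$.

Apply Lemma 7 to the maps $\bar u$ with accuracy $\gamma/2$. It uses $Crd$ queries and achieves the claimed risk with overall probability at least $1-\gamma$. By averaging, some fixed choice of the adversary's randomness does at least as well. ∎

## D Omitted proofs – The number of parameters

*Proof of Theorem 2.*

**Item 1.** Apply Lemma 5 with $n=1$, so that $V=\{0\}$. If $q\le d/C$ with $C$ large, then $|\langle g(X),v_T(X)\rangle|\le\gamma/2$ except with probability at most $\gamma^2/2$. Outside this event, (2) shows that a successful attack requires $\operatorname{mar}(X)\le(\gamma/2+o_p(1))\epsilon$. Since $\|g(X)\|=1+o_p(1)$, a step of length $\gamma\epsilon$ along $-h(X)g(X)$ then also succeeds. Markov's inequality finishes the proof.

**Item 2.** Let $X'=X_0+\sigma Z'$ have the same $X_0$ as $X$ and fresh noise. Then $\langle X,X'\rangle/d\to1-\sigma^2$ in probability, so Lemma 1 gives
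$$\langle g(X),g(X')\rangle=\kappa^2+o_p(1). \tag{5}$$

Put $\gamma'=\gamma/4$. Take $\tilde g=\tilde g_{\theta^0}$ from Lemma 4 with accuracy $\delta$, and let $\mu(X_0)=\mathbb E_Z\,\tilde g(X_0+\sigma Z)$. By (5) and boundedness,
$$\|\mu(X_0)\|^2=\mathbb E_{Z,Z'}\langle\tilde g(X),\tilde g(X')\rangle\le\kappa^2+C(L)\delta+o_p(1).$$
Choose $\delta$ so small that $\|\mu(X_0)\|+\|g(X)-\tilde g(X)\|\le\kappa+\gamma'/3$ with probability $1-o(1)$.

When $\|\theta^0\|\le3$, (3) shows that $Z\mapsto\tilde g(X_0+\sigma Z)$ is $3\Lambda/\sqrt N$-Lipschitz. Apply the Poincaré inequality to each coordinate in an orthonormal basis of $V$. For every $V$ of dimension at most $cN$,
$$\mathbb E_Z\|\Pi_V(\tilde g(X)-\mu(X_0))\|^2\le9\Lambda^2c .$$
For small $c$ it follows that $\|\Pi_Vg(X)\|\le\kappa+2\gamma'/3$ outside a set of mass $\gamma'/2+o_p(1)$, uniformly in $V$.

Now use (2) and $\|g(X)\|=1+o_p(1)$. For $\epsilon'=(1+\gamma')\epsilon$, with probability $1-o(1)$,
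$$AR_{cN}(f,\epsilon')\le AR(f,(\kappa+\gamma')\epsilon')+\gamma' .$$
Apply Theorem 1(a) with $\gamma'$. If $q\le P/C$ with $C$ large, the rank in that theorem is at most $cN$. Since $(\kappa+\gamma')(1+\gamma')\le\kappa+\gamma$, the claim follows.

**Item 3.** Let $V$ be spanned by the at most $J$ values of $\nu(X_0)=\mathbb E_Z\,g(X_0+\sigma Z)$. By (5), both $\langle g(X),\nu(X_0)\rangle$ and $\|\nu(X_0)\|^2$ equal $\kappa^2+o_p(1)$. Hence $\|\Pi_Vg(X)\|\ge\kappa-o_p(1)$. By (2),
$$AR_J(f,(1-\gamma/2)\epsilon)\ge AR(f,(\kappa-\gamma)\epsilon)-o_p(1).$$
Apply Theorem 1(b) with $r=J$ and $\gamma/2$.

**Item 4.** The network depends on $x$ only through its projection onto the row space of $W_1$. So $AR_N=AR$. Apply Theorem 1(b) with $r=N$. ∎

*Proof of Corollary 1.* Apply Theorem 2 with accuracy $\min(\gamma,\kappa/2,0.001)$. By item 2, with probability at least $0.994$ an adversary with $q\le P/C$ has risk at most $0.251<\frac38\le\frac12AR(f,\epsilon)$. By item 4, with probability at least $0.994$ some adversary with $q\le CP$ has risk at least $0.749>\frac12AR(f,\epsilon)$. ∎

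**An instance of Corollary 1.** Let $\sigma<1$, let $X_0=\pm x_*$ with equal probability, where $\|x_*\|^2=(1-\sigma^2)d$, and let $h(x)=\operatorname{sign}\langle x_*,x\rangle$. Given one example $x_\pm$ of each class, the learner adds $\lambda(\phi_L(x_+)-\phi_L(x_-))/N$ to $a$. For fixed $\lambda$ this learner is lazy.

The map $\vartheta_l\mapsto\vartheta_{l+1}$ is strictly increasing. Lemma 1 therefore gives
$$\operatorname{mar}(X)=M+h(X)F_{\theta^0}(X)+o_p(1),$$
where $M$ is a positive constant times $\lambda$, and $\mathbb E\,F_{\theta^0}(X)^2\to1$. Set $\epsilon=2M/(1+\kappa)$ and $\gamma=(1-\kappa)/4$. The two radii in Corollary 1 are then $M\mp\frac{1-\kappa}{2(1+\kappa)}M$. By (2) and Markov's inequality, the hypothesis holds once $\lambda$ is a large enough constant.

## E Omitted proofs – Symmetric learners

We use concentration on the sphere: if $\varphi$ is 1-Lipschitz and $Y$ is uniform on a sphere of radius at most $\epsilon$ in $\mathbb R^{d'}$, then $\mathbb E\exp(cd'(\varphi(Y)-\mathbb E\varphi(Y))^2/\epsilon^2)\le2$ for an absolute constant $c>0$.

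*Proof of Theorem 3.* Let $f_1,f_2,\dots$ be the candidate classifiers, with fixed subspaces $S_1,S_2,\dots$. Write the at most $2^q$ outputs of the adversary as $x\mapsto x+v_\ell(x)$. Draw fresh points $x_1,\dots,x_n\sim\mathcal D$ and condition on them.

Fix a pair $(j,\ell)$ and put
$$V_i=S_j+\operatorname{span}\big(x_{i'},v_\ell(x_{i'}):i'<i\big),\qquad U_i=V_i+\operatorname{span}x_i .$$
These subspaces are nested, and $\dim U_i^\perp\ge d/4$. Let $\rho_i(y)$ be the minimum of $\epsilon$ and the distance from $y$ to $\{f_j\ne h(x_i)\}$. This function is 1-Lipschitz. Let $v_i^*$ be $v_\ell(x_i)$ with its component in $U_i^\perp$ randomized as in the theorem, and define
$$\Delta_i=\rho_i(x_i+v_\ell(x_i))-\mathbb E_{v_i^*}\,\rho_i(x_i+v_i^*).$$

By symmetry, $f_j$ has the law of $f'\circ O$, where $f'$ is a copy of $f_j$ and $O$ is an independent Haar-distributed orthogonal map fixing $S_j$ pointwise. Let $\mathcal F_i$ be generated by $f'$ and the restriction of $O$ to $U_i$.

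Given $\mathcal F_i$, the vector $O\Pi_{U_i^\perp}v_\ell(x_i)$ is uniform on a sphere of radius at most $\epsilon$ in $(OU_i)^\perp$. The variable $\Delta_i$ is a 1-Lipschitz function of this vector with mean zero. So $\mathbb E[\exp(cd\Delta_i^2/\epsilon^2)\mid\mathcal F_i]\le2$.

For $i<n$, the variable $\Delta_i$ is $\mathcal F_{i+1}$-measurable, because $x_i$ and $v_\ell(x_i)$ lie in $U_{i+1}$. Hence $\mathbb E\exp(cd\sum_i\Delta_i^2/\epsilon^2)\le2^n$. Summing over the at most $2^{q+H}$ pairs and applying Jensen's inequality gives
$$\mathbb E\max_{j,\ell}\frac1n\sum_i\Delta_i^2\le\frac{C\epsilon^2(n+q+H)}{nd}.$$

Now let $(j,\ell)$ be the pair that actually occurs, choose $i$ uniformly, and set $(X,V,\rho)=(x_i,V_i,\rho_i)$. The point $X$ is independent of $(f,V)$. The variance of $\rho(X+v^*)$ over the randomization of $v^*$ is at most $C\epsilon^2/d$. Therefore
$$\mathbb E\big(\rho(X+v)-\rho(X+v^*)\big)^2\le\frac{C\epsilon^2(n+q+H)}{nd}.$$

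If the attack succeeds at $X$, then $\rho(X+v)=0$. In that case either a point with label different from $h(X)$ lies within $t\epsilon$ of $X+v^*$, or the difference above is at least $t\epsilon$ in absolute value. Markov's inequality bounds the probability of the second case by $C(n+q+H)/(t^2nd)$. ∎
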